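# Stability Bounds for Certainty-Equivalence Control Without Excitation of Lyapunov Stable Stochastic Linear Systems with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares certainty-equivalence control of an unknown multi-dimensional linear system under a hard input bound, with no excitation added to the input. The system is reachable and Lyapunov stable, and the disturbance is i.i.d., mean-zero and sub-Gaussian with a density. We prove that saturated deadbeat control is stabilizing for every such system, every input bound, and almost every initial estimate. With probability $1-\delta$ the state is at most polylogarithmic in $t/\delta$ at all times $t$, and the time averages of all its powers are almost surely bounded. No persistency of excitation is assumed. If the state matrix is also invertible and the disturbance has full support, then the controller converges, all moments are bounded uniformly in time, and the $O(\ln(1/\delta))$ bound known for excited schemes holds after a burn-in time. A planar example shows that the burn-in cannot be dropped.

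## I. Introduction

The simplest way to control an unknown system is to estimate it by least squares and act as if the estimate were correct. This is certainty equivalence (CE). Closed-loop data can confirm a wrong model, so provably stable CE schemes usually add a probing signal or alter the estimate. Probing is especially costly when actuators saturate, since it takes up part of the available input. We ask whether it is needed at all.

The question goes back to the self-tuning regulator [5]. Classical least-squares results use information about the input gain or a modified gain estimate [6], add random regularization and diminishing excitation [7], or hold only for almost every true parameter [8]. A result of the last kind need not cover any marginally stable system, since these form a null set. Unmodified CE can learn the wrong model [9], and the case of an unknown input gain is still being studied [10]. Saturated adaptive control under bounded disturbances is treated in [11].

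For unbounded disturbances and known parameters, bounded inputs can stabilize Lyapunov stable systems [12], even with an arbitrarily small input bound [13]. Siriya, Zhu, Nešić and Pu considered unknown parameters, first for scalar systems [2] and then in higher dimensions [1]. The scheme in [1] adds a permanent random excitation to a saturated deadbeat law. Its $O(\ln(1/\delta))$ state bound requires $\|A\|\le1$, a sufficiently large saturation level, and a small-ball excitation condition on the data. Later work verifies excitation conditions and treats nonlinear systems and predictive control [3], [4]. All four schemes inject excitation at every step.

We make three contributions.

Firstly, we show that the excitation can be removed. For reachable, Lyapunov stable systems with sub-Gaussian disturbances that have a density, the unexcited scheme is stabilizing for every input bound and almost every initial estimate (Theorem 1). It uses no parameter bounds and no knowledge of the control directions. To our knowledge, this is the first such result for marginally stable multi-input systems with unbounded disturbances. It also settles, for these disturbances, two extensions proposed in [1]: Lyapunov stable state matrices and small saturation levels.

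Secondly, when $A$ is invertible and the disturbance has full support, we show that the scheme tunes itself to a fixed deadbeat law. It has uniformly bounded moments and satisfies an $O(\ln(1/\delta))$ bound after a polylogarithmic burn-in (Theorem 2).

Thirdly, we show that excitation does improve the transient. Without it, the state of a planar system reaches order $\ln^{7/6}(1/\delta)$ with probability greater than $\delta$ (Theorem 3).

The main obstacle is that a small error in the state matrix, multiplied by a large state, can hide a large error in the input matrix. The model then predicts well while the control pushes the wrong way. We show that a saturated input cannot imitate a linear function of the latest disturbance, so large excursions identify the state matrix. Inputs applied during earlier, smaller excursions then identify the input matrix in their own directions. A determinant argument limits the number of times this can repeat. The general idea that nonlinear feedback provides free exploration appears, for scalar state-constrained systems, in [14].

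*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the Moore–Penrose inverse. Let $\operatorname{sat}_D(v)=Dv/\max\{D,|v|\}$, let $\mathcal R_\kappa(A,B)=[B,AB,\dots,A^{\kappa-1}B]$, and let $L(t,\delta)=\ln(e(t+1)/\delta)$.

## II. Problem Setup

Consider the system
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=x_0,\qquad |U_t|\le U_{\max},\tag{1}$$
where $X_t\in\mathbb R^n$ and $U_t\in\mathbb R^m$. The matrices $A,B$ and the law of $W_t$ are unknown.

**Assumption 1.** The sequence $(W_t)$ is i.i.d., mean-zero and sub-Gaussian, and $W_0$ has a Lebesgue density.

**Assumption 2.** We have $\sup_t\|A^t\|<\infty$, and $\mathcal R_*=\mathcal R_\kappa(A,B)$ has rank $n$ for a known $\kappa$.

*Remark 1.* The disturbance may be bounded or unbounded, and $A$ may be singular. The choice $\kappa=n$ is valid for every reachable pair. Unlike [1], we require a density.

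Let $\bar X_\tau=X_{\kappa\tau}$, $\bar U_\tau=(U_{\kappa\tau+\kappa-1},\dots,U_{\kappa\tau})$ and $F=A^\kappa$. Then
$$\bar X_{\tau+1}=F\bar X_\tau+\mathcal R_*\bar U_\tau+\bar W_\tau,\qquad \bar W_\tau=\sum_{j<\kappa}A^jW_{\kappa\tau+\kappa-1-j}.$$
We seek stability guarantees for a deterministic CE policy.

## III. Method and Main Result

Put $D=U_{\max}$. Given estimates $\bar F_\tau,\bar R_\tau$, the control is
$$\bar U_\tau=\pi_\tau(\bar X_\tau),\qquad \pi_\tau(x)=\operatorname{sat}_D(-\bar R_\tau^\dagger\bar F_\tau x).\tag{2}$$
This is the law of [1] with its excitation term deleted. Fix $\gamma>0$, and let $\Pi=\bar R_0^\dagger\bar R_0$ be the projection onto the row space of the initial estimate. We allow either of two estimators.

The *block estimator* fits the sub-sampled model, as in [3]. It starts from $\bar\Theta_0=[\bar F_0,\bar R_0]$ and sets
$$\bar\Theta_\tau=[\bar F_\tau,\bar R_\tau]=\arg\min_\Theta\sum_{s<\tau}|\bar X_{s+1}-\Theta(\bar X_s,\bar U_s)|^2+\gamma\|\Theta-\bar\Theta_0\|_F^2.\tag{3}$$

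The *one-step estimator* fits (1), as in [1]. It starts from $\hat\theta_0=[\hat A_0,\hat B_0]$, with $\bar R_0=\mathcal R_\kappa(\hat A_0,\hat B_0)$, and sets
$$\begin{gathered}\hat\theta_t=[\hat A_t,\hat B_t]=\arg\min_\theta\sum_{s<t}|X_{s+1}-\theta(X_s,U_s)|^2+\gamma\|\theta-\hat\theta_0\|_F^2,\\ \bar F_\tau=\hat A_{\kappa\tau}^\kappa,\qquad \bar R_\tau=\mathcal R_\kappa(\hat A_{\kappa\tau},\hat B_{\kappa\tau})\Pi.\end{gathered}\tag{4}$$

**Algorithm 1** (CE control without excitation). For $\tau=0,1,\dots$:

1. Compute $\bar U_\tau$ from (2).
2. Apply its $\kappa$ components to (1) and measure the states.
3. Update the estimates by (3) or by (4), using the same choice throughout.

**Assumption 3.** The matrix $\mathcal R_*\bar R_0^\top$ is invertible.

*Remark 2.* Under Assumption 2, this holds for almost every initial estimate: the determinant is a polynomial in that estimate and is nonzero at the true parameter. Suppose $\kappa m=n$, as for a single-input system with $\kappa=n$. Then $\Pi=I$, and Assumption 3 only asks the designer to choose an invertible $\bar R_0$.

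The next two theorems hold for both estimators and for all $U_{\max}>0$, $\gamma>0$ and $x_0\in\mathbb R^n$. Their constants may depend on the system, the disturbance law, the design parameters and, unless stated otherwise, $x_0$.

**Theorem 1.** Suppose Assumptions 1–3 hold.

(i) There exists $N$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|X_t|\le N\,L(t,\delta)^N\quad\text{for all }t\ge0.$$

(ii) For every $p\ge1$ there exists $N_p$, independent of $x_0$, such that almost surely
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}|X_t|^p\le N_p.$$

Let $\pi_*(x)=\operatorname{sat}_D(-(\mathcal R_*\Pi)^\dagger Fx)$. This is the saturated deadbeat law of the true system, with input blocks restricted to the range of $\Pi$.

**Theorem 2.** Suppose Assumptions 1–3 hold, $A$ is invertible, and $W_0$ has support $\mathbb R^n$. There exist $N$ and $N_0$, with $N_0$ independent of $x_0$, such that the following hold for every $\delta\in(0,1)$ and $t_0=N\ln^N(e/\delta)$.

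(i) With probability at least $1-\delta$, for all $\tau\ge t_0$,
$$\|\bar F_\tau-F\|+\|\bar R_\tau-\mathcal R_*\Pi\|+\sup_x|\pi_\tau(x)-\pi_*(x)|\le N\,L(\tau,\delta)^N/\sqrt\tau.$$

(ii) For each $t\ge t_0$, we have $P(|X_t|\le N_0\ln(e/\delta))\ge1-\delta$.

(iii) For each $t\ge0$, we have $P(|X_t|\le N\ln^N(e/\delta))\ge1-\delta$. In particular, $\sup_t\mathbb E|X_t|^p<\infty$ for every $p\ge1$.

The exponent in (iii) cannot be one in general.

**Theorem 3.** Let $n=m=2$, $\kappa=1$, $A=I$, $B=-I$ and $W_t\sim\mathcal N(0,I)$. Fix any $U_{\max},\gamma>0$, any $x_0$, and any initial estimate with $\bar R_0$ invertible. There exists $c>0$ such that, for every sufficiently small $\delta$, some time $t$ satisfies
$$P\big(|X_t|\ge c\ln^{7/6}(1/\delta)\big)>\delta.$$

## IV. Proof of Main Result

Section IV-A shows that large states identify $F$. Section IV-B proves Theorem 1, and Section IV-C proves Theorem 2. The proofs of Lemmas 1–3 are in the supplementary materials.

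We first reduce to a square system. Let the columns of $E$ be an orthonormal basis of the range of $\Pi$. Put $H=\mathcal R_*E$ and $\bar H_\tau=\bar R_\tau E$. By Assumption 3, $H$ is an invertible $n\times n$ matrix.

**Lemma 1.** We have $\bar R_\tau=\bar H_\tau E^\top$ for all $\tau$. Under Assumptions 1 and 3, every $\bar H_\tau$ is almost surely invertible.

Write $x_\tau=\bar X_\tau$, $w_\tau=\bar W_\tau$ and $\bar U_\tau=Eu_\tau$. The closed loop becomes
$$x_{\tau+1}=y_\tau+w_\tau,\qquad y_\tau=Fx_\tau+Hu_\tau,\qquad \bar H_\tau u_\tau=-\lambda_\tau\bar F_\tau x_\tau.\tag{5}$$
Here $\lambda_\tau\in(0,1]$ and $|u_\tau|\le D$, with $|u_\tau|=D$ whenever $\lambda_\tau<1$. Define
$$\begin{gathered}z_\tau=(x_\tau,u_\tau),\qquad G_\tau=I+\sum_{s<\tau}z_sz_s^\top,\qquad \ell_\tau=z_\tau^\top G_\tau^{-1}z_\tau,\\ \Delta_\tau=[\Delta^F_\tau,\Delta^H_\tau]=[\bar F_\tau-F,\ \bar H_\tau-H].\end{gathered}$$
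By Assumption 2 and the Jordan form, there is an inner-product norm $|\cdot|_*\le|\cdot|$ with $|Ax|_*\le|x|_*$. It is used only in the analysis. Put $\rho_\tau=|x_\tau|_*$.

Let $\mathcal F_\tau=\sigma(W_t:t<\kappa\tau)$ and $\mathcal F^-_\tau=\sigma(W_t:t<\kappa\tau-1)$. For $\tau\ge1$ we have $x_\tau=\mu_\tau+W_{\kappa\tau-1}$, where $\mu_\tau$ is $\mathcal F^-_\tau$-measurable. The matrix $G_\tau$ is also $\mathcal F^-_\tau$-measurable.

Fix a horizon $T\ge1$ and $\delta\in(0,1)$, and put $L=L(T,\delta)$. The letters $c,C$ denote positive constants independent of $T$ and $\delta$. We write $\operatorname{poly}(L)$ for a deterministic quantity bounded by $CL^C$. "With high probability" means with probability at least $1-C\delta$. The factor $C$ is removed at the end by rescaling $\delta$.

### A. Estimation Error Bound

The usual least-squares inequalities hold without any excitation.

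**Lemma 2.** There exists $\beta=\operatorname{poly}(L)$ such that, with high probability,
$$\max_{\tau\le T}\|\Delta_\tau G_\tau^{1/2}\|^2\le\beta,\qquad\sum_{\tau\le T}\min\{\ell_\tau,1\}\le\beta,\qquad\max_{t<\kappa(T+1)}|W_t|\le\beta.\tag{6}$$

We enlarge $\beta$ so that $\beta\ge\max\{L,\beta_0\}$, where the constant $\beta_0$ is chosen in Proposition 2. Constants multiplying explicit powers of $\beta$ below do not depend on $\beta_0$. On (6) we have $|\Delta_\tau z_\tau|^2\le\beta\ell_\tau$. Hence, for each fixed $\epsilon>0$,
$$\#\{\tau\le T:|\Delta_\tau z_\tau|\ge\epsilon\}\le C\beta^2.\tag{7}$$

This controls only the sum $\Delta^F_\tau x_\tau+\Delta^H_\tau u_\tau$. The next lemma separates the two terms. It says that a normalized polynomial cannot cancel a nonconstant affine function. The idea is that near-cancellation on a ball would extrapolate to distant points, where the affine function is too large.

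**Lemma 3.** Fix a ball $\mathcal B\subset\mathbb R^n$, an integer $d$ and $\epsilon>0$, and put $k=4d+2$. There exists $c>0$ with the following property. Let $Q:\mathbb R^n\to\mathbb R^n$ be a nonzero polynomial map of degree at most $d$, let $f_0\in\mathbb R$, and let $|\nu_x|,|\nu_u|\le1$. Then
$$\min_\pm\Big|f_0+\nu_x^\top w\pm D\,\frac{\nu_u^\top Q(w)}{|Q(w)|}\Big|\ge c|\nu_x|^k$$
for all $w\in\mathcal B$ outside a set of Lebesgue measure at most $\epsilon$.

The constant does not depend on the coefficients of $Q$. The lemma therefore applies however large the state is and however close $\bar H_\tau$ is to singular.

Put $r_0=1+\|H\|D$. Fix a finite, nonempty family of balls, each having positive probability under the law of $W_0$.

**Definition 1.** A time $\tau\ge1$ is *active* if some ball $\mathcal B$ in the family satisfies $|F(\mu_\tau+w)|_*\ge r_0$ for all $w\in\mathcal B$.

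This event belongs to $\mathcal F^-_\tau$. By the triangle inequality,
$$|y_\tau|_*\le C(1+|W_{\kappa\tau-1}|)\quad\text{if }\tau\ge1\text{ is not active}.\tag{8}$$

For $\nu=(\nu_x,\nu_u)\in\mathbb R^{2n}$, define
$$\alpha_\tau=\max\{|\nu_x|:\nu^\top G_\tau\nu\le1\}.$$
On (6) we have $\|\Delta^F_\tau\|\le\sqrt\beta\,\alpha_\tau$.

**Proposition 1.** Let $k=4(\kappa n+1)+2$. For each deterministic $a\in(0,1]$, with high probability, at most $C\beta^2a^{-2k}$ active times $\tau\le T$ have $\alpha_\tau>a$. The constants do not depend on $a$.

*Proof.* Let $\mathcal I_\tau\in\mathcal F^-_\tau$ be the event that $\tau$ is active and $\alpha_\tau>a$. Let
$$\mathcal E_\tau=\{\ell_\tau\ge ca^{2k}\}\cup\{|\Delta_\tau z_\tau|\ge1\}.$$
Choose $p_0>0$ such that each ball in the family has probability at least $2p_0$. We claim that, for $c$ small enough, $P(\mathcal E_\tau\mid\mathcal F_\tau^-)\ge p_0$ on $\mathcal I_\tau$.

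Condition on $\mathcal F^-_\tau$. Take a ball $\mathcal B$ from Definition 1 and a maximizer $\nu$ in the definition of $\alpha_\tau$. Then $|\nu|\le1$, $|\nu_x|>a$ and $\ell_\tau\ge(\nu^\top z_\tau)^2$.

Both $x_\tau$ and the least-squares minimizer are affine in $w=W_{\kappa\tau-1}$. Thus
$$Q(w)=\operatorname{adj}(\bar H_\tau)\bar F_\tau x_\tau$$
is a polynomial map of degree at most $\kappa n+1$. For $w\in\mathcal B$ there are two cases.

*Case 1: $\lambda_\tau=1$.* By (5), $\Delta_\tau z_\tau=-y_\tau$. Since $|y_\tau|_*\ge r_0-\|H\|D=1$, the event $\mathcal E_\tau$ occurs.

*Case 2: $\lambda_\tau<1$.* Then $Q(w)\ne0$ and $u_\tau=\pm DQ(w)/|Q(w)|$. Lemma 3, with $f_0=\nu_x^\top\mu_\tau$, gives $\ell_\tau\ge ca^{2k}$ outside a set of Lebesgue measure $\epsilon$.

By absolute continuity, we can fix $\epsilon$ so that every such set has probability at most $p_0$. This proves the claim.

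Now $\mathcal E_\tau\in\mathcal F^-_{\tau+1}$ and $1-p_0(1-e^{-1})\le e^{-p_0/2}$. Hence
$$\exp\sum_{s\le\tau}\mathbf 1_{\mathcal I_s}\big(p_0/2-\mathbf 1_{\mathcal E_s}\big)$$
is a supermartingale. By Markov's inequality, with high probability,
$$\sum_{\tau\le T}\mathbf 1_{\mathcal I_\tau}\le\frac2{p_0}\Big(L+\sum_{\tau\le T}\mathbf 1_{\mathcal E_\tau}\Big).$$
By (6) and (7), the right side is at most $C\beta^2a^{-2k}$. ∎

### B. Stability Bound

Put $b=\frac D2\min_{|v|=1}|Hv|_*>0$. Call a time $\tau$ *contracting* if $|y_\tau|_*\le\max\{\rho_\tau-b,\ b\}$.

As in [1], we use an exponential Lyapunov function. Taking a small exponent and using the zero mean of the disturbance removes the need for a large $D$.

**Lemma 4.** (i) If $|\Delta_\tau z_\tau|\le b/4$ and $|\Delta^H_\tau u_\tau|\le b/4$, then $\tau$ is contracting.

(ii) There exist $\eta,b_1,r_1,C>0$, independent of $x_0$, such that
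$$\mathbb E[e^{\eta\rho_{\tau+1}}\mid\mathcal F_\tau]\le\exp(\eta\rho_\tau-b_1+C\chi_\tau).\tag{9}$$
Here $\chi_\tau=0$ if $\tau$ is contracting and $\rho_\tau\ge r_1$, and $\chi_\tau=1$ otherwise.

*Proof.* We omit the index $\tau$.

(i) If $\lambda=1$, then $|y|_*=|\Delta z|_*\le b$. If $\lambda<1$, then $|Hu|_*\ge2b$. The vectors $y+\Delta z=(1-\lambda)\bar Fx$ and $-\bar Hu=\lambda\bar Fx$ point in the same direction. Therefore
$$|\bar Fx|_*=|y+\Delta z|_*+|\bar Hu|_*\ge|y|_*+3b/2.$$
On the other hand, $|\bar Fx|_*\le\rho+|\Delta^Fx|\le\rho+b/2$. Thus $|y|_*\le\rho-b$.

(ii) Given $\mathcal F_\tau$, the mean of $|y+w|_*$ is at most $(|y|_*^2+C_0)^{1/2}$, where $C_0=\mathbb E|w|_*^2$. Its deviation from the mean is at most $|w|_*+\mathbb E|w|_*$ in absolute value, so it is sub-Gaussian uniformly in $y$. Hence
$$\mathbb E[e^{\eta\rho_{\tau+1}}\mid\mathcal F_\tau]\le\exp\big(\eta(|y|_*^2+C_0)^{1/2}+C_1\eta^2\big).$$
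The square root is always at most $\rho+C$. If $r_1$ is large and $\chi=0$, it is at most $\rho-b/2$. Take $\eta=b/(4C_1)$ and $b_1=\eta b/4$. ∎

For each starting time $\sigma$, inequality (9) gives a nonnegative supermartingale. Its maximal inequality and a union bound over $\sigma$ show that, with high probability,
$$\eta(\rho_\tau-\rho_\sigma)+b_1(\tau-\sigma)\le L+C\sum_{s=\sigma}^{\tau-1}\chi_s\qquad\text{for all }0\le\sigma\le\tau\le T.\tag{10}$$
So the state can grow only through non-contracting steps. We now show that the data from those steps limit further growth.

**Proposition 2.** Suppose Assumptions 1–3 hold, and fix $\epsilon>0$. With high probability:

(i) $\max_{\tau\le T}\rho_\tau\le\operatorname{poly}(L)$;

(ii) all but $\operatorname{poly}(L)$ active times $\tau\le T$ satisfy $|\Delta^F_\tau x_\tau|\le\epsilon$ and $|\Delta^H_\tau u_\tau|\le\epsilon$.

In particular, all but $\operatorname{poly}(L)$ active times $\tau\le T$ are contracting.

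*Proof.* Put $J=2n+1$ and $K=\lceil\beta^2\rceil$. For a large constant $C_2$, define deterministic levels by
$$h_0=C_2\beta,\qquad a_j=\frac1{h_j\sqrt K},\qquad h_{j+1}=h_j+C_2\big(K+\beta^2a_j^{-2k}\big),\qquad 0\le j<J.$$
Then $h_J=\operatorname{poly}(L)$. Let $\tau_j$ be the first time at which $\rho_\tau>h_j$.

We work on the events (6) and (10), and on those of Proposition 1 for $a_0,\dots,a_{J-1}$. Suppose, for a contradiction, that $\tau_J\le T$.

*Step 1: each crossing contains many misjudged inputs.* Fix $j<J$, and let $\sigma$ be the last time before $\tau_{j+1}$ with $\rho_\sigma\le h_j$. It exists because $h_0\ge\rho_0$. By (6), $\rho_{\sigma+1}\le h_j+C\beta$.

For $\sigma<s<\tau_{j+1}$, we have $\rho_s>h_j\ge r_1$ and
$$|y_s|_*\ge\rho_{s+1}-C\beta>h_0-C\beta.$$
For $C_2$ large, (8) shows that all these times are active. By (10), at least $c(h_{j+1}-h_j)-C\beta$ of them are not contracting.

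Discard the non-contracting times with $|\Delta_sz_s|>b/4$ or $\alpha_s>a_j$. By (7) and Proposition 1, there are at most $C\beta^2a_j^{-2k}$ of them. For $C_2$ large, at least $K$ times remain. By Lemma 4(i), we obtain a set $\mathcal T_j\subset[\tau_j,\tau_{j+1})$ of exactly $K$ times such that
$$\alpha_\tau\le a_j\quad\text{and}\quad|\Delta^H_\tau u_\tau|>b/4\qquad\text{for }\tau\in\mathcal T_j.\tag{11}$$

*Step 2: these inputs are new relative to earlier crossings.* Put
$$S_j=I+\sum_{i<j}\sum_{s\in\mathcal T_i}u_su_s^\top.$$
Fix $\tau\in\mathcal T_j$. Every $s$ in this sum satisfies $s<\tau_j\le\tau$, and so $|x_s|\le Ch_j$.

For a unit vector $\xi$, let $\nu=\Delta_\tau^\top\xi$. Then $\nu^\top G_\tau\nu\le\beta$ by (6), and $|\nu_x|^2\le\beta a_j^2$ by (11). Using $\nu_u^\top u_s=\nu^\top z_s-\nu_x^\top x_s$, we get
$$\nu_u^\top S_j\nu_u\le2\nu^\top G_\tau\nu+CJKh_j^2|\nu_x|^2\le C\beta.$$
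By the Cauchy–Schwarz inequality, $|\Delta^H_\tau u_\tau|^2\le C\beta\,u_\tau^\top S_j^{-1}u_\tau$. Together with (11), this gives $u_\tau^\top S_j^{-1}u_\tau\ge c/\beta$.

*Step 3: this cannot happen $J$ times.* For each $j<J$,
$$\frac{\det S_{j+1}}{\det S_j}\ge1+\sum_{\tau\in\mathcal T_j}u_\tau^\top S_j^{-1}u_\tau\ge c\beta.$$
Since the inputs are bounded,
$$(c\beta)^{2n+1}\le\det S_J\le(1+JKD^2)^n\le C\beta^{2n}.$$
This is false once $\beta_0$ is large enough. Hence $\tau_J>T$, which proves (i).

For (ii), apply Proposition 1 with $a=\min\{1,c\epsilon/(h_J\sqrt\beta)\}$. For small $c$, part (i) shows that $\alpha_\tau\le a$ implies $|\Delta^F_\tau x_\tau|\le\epsilon/2$. Now use (7) with $\epsilon/2$. The last assertion follows from (ii) with $\epsilon=b/8$ and Lemma 4(i). ∎

*Proof of Theorem 1.* For $\kappa\tau\le t<\kappa(\tau+1)$,
$$|X_t|\le C\Big(1+\rho_\tau+\sum_{s=\kappa\tau}^{\kappa\tau+\kappa-1}|W_s|\Big).\tag{12}$$
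Part (i) follows from (6) and Proposition 2(i), applied with horizons $2^i$ and failure probabilities $2^{-i-1}\delta$.

For (ii), put $q=p+1\ge2$. Since $w_\tau$ has mean zero, Taylor's theorem gives
$$\mathbb E[\rho_{\tau+1}^q\mid\mathcal F_\tau]\le|y_\tau|_*^q+C(1+|y_\tau|_*)^{q-2}.$$
Let $\mathcal N$ be the set of active, non-contracting times. Use the definition at contracting times, (8) at inactive times, and $|y_\tau|_*\le\rho_\tau+C$ on $\mathcal N$. For $\tau\ge1$ this yields
$$\mathbb E[\rho_{\tau+1}^q\mid\mathcal F_\tau]\le\rho_\tau^q-c\rho_\tau^p+C(1+|W_{\kappa\tau-1}|)^q+C(1+\rho_\tau)^q\mathbf 1_{\{\tau\in\mathcal N\}},\tag{13}$$
with constants independent of $x_0$.

Apply Proposition 2 with $\delta=T^{-2}$ and the Borel–Cantelli lemma. Almost surely, $\max_{\tau\le T}\rho_\tau$ and $\#(\mathcal N\cap[0,T])$ are bounded by a power of $\ln T$ for large $T$. The last terms in (13) therefore sum to $o(T)$.

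The differences $\rho_{\tau+1}^q-\mathbb E[\rho_{\tau+1}^q\mid\mathcal F_\tau]$ have conditional variances at most $C(1+\rho_\tau)^{2q}$. By the martingale strong law, they also sum to $o(T)$. Summing (13), and using (12) and the strong law for $(W_t)$, proves (ii). ∎

### C. Self-Tuning

We now work under the assumptions of Theorem 2. Choose $v$ with $|Fv|_*\ge r_0+1$, and use the unit balls centered at $\pm v$ in Definition 1. Since $\max_\pm|F(\mu\pm v)|_*\ge|Fv|_*$, every $\tau\ge1$ is active.

Put $g=-H^{-1}F$ and $u_*(x)=\operatorname{sat}_D(gx)$, so that $\pi_*=Eu_*$. For $v\neq0$,
$$|\operatorname{sat}_D(v')-\operatorname{sat}_D(v)|\le2D|v'-v|/|v|.\tag{14}$$
For $|v|\le D$, this holds because $\operatorname{sat}_D$ is nonexpansive. For $|v|>D$, both saturated vectors lie within $D|v'-v|/|v|$ of $Dv'/|v|$.

As $g$ is invertible, (14) gives the following version of [1, Lemma 1]:
$$\sup_x|\pi_\tau(x)-\pi_*(x)|\le C\|\Delta_\tau\|.\tag{15}$$
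Indeed, $\|\bar H_\tau^{-1}\bar F_\tau+g\|\le C\|\Delta_\tau\|$ when $\|\Delta_\tau\|$ is small, and the left side of (15) never exceeds $2D$.

With stability already established, persistency of excitation follows.

**Proposition 3.** There exist $c,C>0$ such that, if $T\ge CL^C$, then $G_T\succeq cTI$ with high probability.

*Proof.* Put $\phi(x)=(x,u_*(x))$ and $\Phi(x)=\phi(x)\phi(x)^\top/(1+|x|^2)$. The function $\Phi$ is bounded and continuous.

Suppose $\nu^\top\phi\equiv0$. Then $\nu_x=0$ because $u_*$ is bounded, and $\nu_u=0$ because $g$ is invertible. Since $w_0$ has full support, $\mathbb E\Phi(y+w_0)$ is positive definite for every $y$. By continuity,
$$\mathbb E[\Phi(x_{\tau+1})\mid\mathcal F_\tau]\succeq cI\quad\text{whenever }\rho_\tau<r_1.$$
By (10) with $\sigma=0$ and Proposition 2, at least $cT-\operatorname{poly}(L)$ times $\tau<T-1$ have $\rho_\tau<r_1$. Azuma's inequality, applied entrywise, gives with high probability
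$$\sum_{\tau<T}\Phi(x_\tau)\succeq\big(cT-\operatorname{poly}(L)-C\sqrt{TL}\big)I.\tag{16}$$

At a time satisfying Proposition 2(ii), equation (5) gives $|u_\tau-\lambda_\tau gx_\tau|\le C\epsilon$. This implies $|u_\tau-u_*(x_\tau)|\le2C\epsilon$. If $\lambda_\tau=1$, use nonexpansiveness. If $\lambda_\tau<1$, the length of $\lambda_\tau gx_\tau$ is within $C\epsilon$ of $D$, hence within $C\epsilon$ of $\min\{D,|gx_\tau|\}$.

Consequently $z_\tau z_\tau^\top\succeq\frac12\Phi(x_\tau)-C\epsilon^2I$ at all but $\operatorname{poly}(L)$ times, with $C$ independent of $\epsilon$. Choose $\epsilon$ small and use (16). ∎

*Proof of Theorem 2.* Lemma 2 and Proposition 3 give $\|\Delta_T\|^2\le C\beta/T$. Part (i) follows from (15) and a union bound over $T$, with failure probabilities $\delta/(2T^2)$.

For (ii), the vector $Hu_*(x)$ points against $Fx$, and so
$$|Fx+Hu_*(x)|_*\le\max\{|x|_*-2b,\ 0\}.$$
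By (15), there is $\epsilon_0>0$ such that $\tau$ is contracting whenever $\|\Delta_\tau\|\le\epsilon_0$. By (i), there is a deterministic $\sigma\le C\ln^C(e/\delta)$ such that this holds for all $\tau\ge\sigma$, with probability at least $1-\delta/3$.

Let $\iota_\tau$ be the indicator that $\|\Delta_s\|\le\epsilon_0$ for $\sigma\le s<\tau$. By (9), for $\tau\ge\sigma$,
$$\mathbb E[\iota_{\tau+1}e^{\eta\rho_{\tau+1}}]\le e^{-b_1}\mathbb E[\iota_\tau e^{\eta\rho_\tau}]+C,\qquad\mathbb Ee^{\eta\rho_\sigma}\le e^{\eta\rho_0+C\sigma}.$$
Thus $\mathbb E[\iota_\tau e^{\eta\rho_\tau}]\le C$ for $\tau\ge C(\sigma+\rho_0)$, with $C$ independent of $x_0$. Markov's inequality and (12) give (ii).

For (iii), use (ii) when $t\ge t_0$. When $t<t_0$, we have $L(t,\delta)\le C\ln(e/\delta)$, so Theorem 1(i) applies. Enlarge $N$ as needed. Integrating the tail bound gives the moment bounds. ∎

## V. Examples

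### A. Scope of the Assumptions

The three plants simulated in [1] have $n=\kappa=2$, $m=1$, an invertible $A$ with $\|A\|\le1$, and Gaussian disturbances. Theorems 1 and 2 apply to each of them, for every input bound and every invertible $\bar R_0$.

Assumption 3 cannot be omitted. Suppose $A^\kappa=I$ and $\xi^\top\mathcal R_*\bar R_0^\top=0$ for some $\xi\ne0$. By Lemma 1, all input blocks lie in the range of $\bar R_0^\top$. Then $\xi^\top\bar X_\tau$ is an uncontrolled random walk.

### B. A Large Transient

We exhibit an excursion on which one coordinate stays nearly constant. The estimator attributes the growth of the other coordinate to this one, and so overlooks that the input has the wrong sign.

*Proof of Theorem 3.* The two estimators coincide here, and we take $E=I$. Let $M$ be a large integer, $r=\lceil M^{4/5}\rceil$ and $T=\lceil M^{7/6}\rceil$. Let $e_1,e_2$ be the standard basis vectors. Let $\mathbb Q$ be the law of the trajectory up to time $T$ when Algorithm 1 is run against
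$$X_{t+1}=X_t+d_t+W_t,\qquad d_t=\begin{cases}U_t,&t<M,\\ e_2,&M\le t<M+r,\\ De_1,&t\ge M+r.\end{cases}$$
The true system has $-U_t$ in place of $d_t$. Therefore
$$\ln\frac{dP}{d\mathbb Q}=-\sum_{t<T}(d_t+U_t)^\top W_t-\frac12\sum_{t<T}|d_t+U_t|^2.\tag{17}$$

Let $\mathcal E$ be the event on which the following hold:

(a) $G_M\succeq cMI$, and $|X_t|\le\ln^CM$ for $t\le M$;

(b) $|X_t-\sum_{s=M}^{t-1}d_s|\le\sqrt T\ln M$ for $M\le t\le T$;

(c) $\|(\sum_{s<t}W_sz_s^\top)G_t^{-1/2}\|^2\le C\ln M$ for $t\le T$;

(d) $|\sum_{t<T}(d_t+U_t)^\top W_t|\le M$.

Then $\mathbb Q(\mathcal E)\to1$. For (a), apply Theorem 1 and Proposition 3 to the plant $(I,I)$ with $\delta=1/M$. For (b) and (d), use Kolmogorov's inequality. For (c), use (20) in the supplementary materials. We work on $\mathcal E$ from now on.

Define
$$\omega_t=e_2^\top X_t/r,\qquad v_t=U_t+D\omega_te_1,\qquad\zeta_t=d_t-D\omega_te_1-v_t,\qquad\Theta'=\big[I+\tfrac{2D}re_1e_2^\top,\ I\big].$$
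Then $X_{t+1}=\Theta'z_t+\zeta_t+W_t$. By (a) and (b), for large $M$ we have $|\omega_t|\le2$ and
$$\sum_{t=M+r}^{T}|\omega_t-1|^2\le T^2\ln^2M/r^2\le r.\tag{18}$$

For $s=M+r+i$ with $i\ge r$, (b) gives $|X_s-Die_1|\le2r$. Apply (14), and the deterministic bound (15) for the plant $(I,I)$, to get
$$|U_s+De_1|\le C\|\bar\Theta_s-[I,I]\|+4r/i.$$
Also $|v_s|\le3D$ for every $s$. Hence there is a constant $C_3$ such that, for $t\le T$,
$$\sum_{s=M}^{t-1}|v_s|^2\le C_3r+C_3\sum_{s=M+2r}^{t-1}\|\bar\Theta_s-[I,I]\|^2.\tag{19}$$

We claim that the left side is at most $2C_3r$ for all $t\le T$. It suffices to show that this bound, at any $t\ge M+2r$, implies $\|\bar\Theta_t-[I,I]\|\le Cr/M$. The claim then follows from (19) by induction, because $Tr^2/M^2=o(r)$.

So assume the bound at such a $t$. For $s<M$ we have $|\zeta_s|\le C\ln^CM/r$, and for $M\le s<M+r$ we have $|\zeta_s|\le C$. With (18), this gives $\sum_{s<t}|\zeta_s|^2\le Cr$. The error $\Gamma=\bar\Theta_t-\Theta'$ satisfies the normal equation
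$$\Gamma\sum_{s<t}z_sz_s^\top=\gamma(\bar\Theta_0-\bar\Theta_t)+\sum_{s<t}(\zeta_s+W_s)z_s^\top.$$
By (c), $\|\Gamma G_t^{1/2}\|^2\le Cr$. By (a), $\|\Gamma\|\le C$.

Write $\Gamma z_s=\Gamma_1X_s+\Gamma_2v_s$. The preceding bounds give $\sum_{s=M}^{t-1}|\Gamma_1X_s|^2\le Cr$. For $0\le i<r$, the state $X_{M+r+i}$ is within $o(r)$ of $(Di,r)$. The Gram matrix of these states is therefore at least $cr^3I$, and so $\|\Gamma_1\|\le C/r$.

Let $V$ be the matrix with $v_s=Vz_s$. Multiplying the normal equation by $V^\top$ gives
$$\Gamma_2\sum_{s<t}v_sv_s^\top=\gamma(\bar\Theta_0-\bar\Theta_t)V^\top+\sum_{s<t}(\zeta_s-\Gamma_1X_s)v_s^\top+\sum_{s<t}W_sv_s^\top.$$
The first term on the right is bounded. In the second, the times $s<M$ contribute at most $CM\ln^CM/r\le r$, and the other times contribute at most $Cr$ by Cauchy–Schwarz. The third is at most $C\sqrt{M\ln M}\le r$, by (c) and $\sum_{s<t}|v_s|^2\le CM$.

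By (a), $\sum_{s<t}v_sv_s^\top\succeq cMI$. Hence $\|\Gamma_2\|\le Cr/M$. Since $1/r\le r/M$, the claim follows.

The claim and (18) give $\sum_{t<T}|d_t+U_t|^2\le CM$ on $\mathcal E$. By (17) and (d), $P(\mathcal E)\ge e^{-CM}$ for large $M$. On $\mathcal E$, (b) gives $|X_T|\ge DM^{7/6}/2$. Taking $M=\lfloor\ln(1/\delta)/(2C)\rfloor$ completes the proof. ∎

## VI. Conclusion

For reachable, Lyapunov stable systems with sub-Gaussian disturbances that have a density, saturated deadbeat CE control needs no excitation. It is stabilizing at every input bound from almost every initial estimate. With an invertible state matrix and fully supported disturbances, it also tunes itself and keeps all moments bounded. The cost is a transient tail that can be heavier than exponential.

Several questions remain. Our exponent $N$ grows quickly with the dimension, while the lower bound is only $7/6$. When $\kappa m>n$, our controller uses a fixed $n$-dimensional space of input blocks, and we have not treated (4) with the projection $\Pi$ removed. Nontrivial Jordan blocks on the unit circle and output feedback are also outside our results.

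## Supplementary Materials

### A. Reduction to a Square System

*Proof of Lemma 1.* For (4), the first assertion holds by definition. For (3), use induction. If all earlier input blocks lie in the range of $\Pi$, only the regularizer involves the action of $\bar R_\tau$ on $\ker\Pi$. Thus $\bar R_\tau=\bar R_0=0$ on $\ker\Pi$. It follows that $\bar R_\tau^\dagger=E\bar H_\tau^\dagger$, so $\bar U_\tau$ also lies in the range of $\Pi$.

Invertibility is a zero-divisor argument of the kind used in [16]. By Assumption 3, $\bar H_0$ is invertible. For (3), given $\mathcal F^-_\tau$, the determinant $\det\bar H_\tau$ is a polynomial in $W_{\kappa\tau-1}$. One value of this disturbance makes the new observation agree with the previous prediction, and then the estimate is unchanged. By induction, the polynomial is nonzero at that value. Its zero set has probability zero by Assumption 1.

For (4), apply the same argument at each time $t$ to $\det(\mathcal R_\kappa(\hat A_t,\hat B_t)E)$. ∎

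### B. Supporting Results for the Estimation Error Bound

We use [15, Theorem 1] in the following form. Let $(z_s)$ be adapted to a filtration. Let each scalar $\xi_s$ be measurable at time $s+1$, and conditionally mean-zero and $\sigma^2$-sub-Gaussian at time $s$. With $G_t=I+\sum_{s<t}z_sz_s^\top$, with probability at least $1-\delta$,
$$\Big|G_t^{-1/2}\sum_{s<t}z_s\xi_s\Big|^2\le\sigma^2\big(\ln\det G_t+2\ln(1/\delta)\big)\quad\text{for all }t.\tag{20}$$
For vector disturbances we apply this coordinatewise.

*Proof of Lemma 2.* With high probability, $|W_t|\le C\sqrt L$ for all $t<\kappa(T+1)$. The inputs are bounded and $A$ is power bounded, so $|X_t|\le C(1+t)\sqrt L$ on this range. Every Gram matrix below therefore has log-determinant at most $CL$. In particular,
$$\sum_{\tau\le T}\min\{\ell_\tau,1\}\le2\sum_{\tau\le T}\ln(1+\ell_\tau)=2\ln\det G_{T+1}\le CL.$$

For (3), we have
$$\Delta_\tau=\Big(\gamma\Delta_0+\sum_{s<\tau}w_sz_s^\top\Big)\Big(\gamma I+\sum_{s<\tau}z_sz_s^\top\Big)^{-1}.$$
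The matrix being inverted is comparable to $G_\tau$. So (20) gives $\|\Delta_\tau G_\tau^{1/2}\|^2\le CL$.

For (4), put $Z_t=(X_t,U_t)$, $V=I+\sum_{t<\kappa\tau}Z_tZ_t^\top$ and $\Gamma=\hat\theta_{\kappa\tau}-[A,B]$. The same argument gives $\|\Gamma V^{1/2}\|^2\le CL$. Hence $\|\hat A_{\kappa\tau}\|^2\le CL$ and $\|\Delta_\tau\|^2\le CL^\kappa$.

For $j<\kappa$, let $Z^\circ_{s,j}$ be $Z_{\kappa s+j}$ with the disturbances of block $s$ set to zero. It is $\mathcal F_s$-measurable. The difference $\xi_{s,j}=Z_{\kappa s+j}-Z^\circ_{s,j}$ is mean-zero, sub-Gaussian and independent of $\mathcal F_s$.

Fix $j$ and put $V^\circ=I+\sum_{s<\tau}Z^\circ_{s,j}Z^{\circ\top}_{s,j}$. By (20), with high probability, for all $\tau\le T$ and all $v$,
$$v^\top V^\circ v\le v^\top Vv-2\sum_{s<\tau}(v^\top Z^\circ_{s,j})(v^\top\xi_{s,j})\le v^\top Vv+C\sqrt L\,|v|\,(v^\top V^\circ v)^{1/2}.$$
Therefore $V^\circ\preceq CLV$, and $\sum_{s<\tau}|\Gamma Z^\circ_{s,j}|^2\le CL^2$.

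Comparing the disturbance-free trajectories of the estimated and true systems over one block gives
$$\Delta_\tau z_s=\sum_{j<\kappa}\hat A_{\kappa\tau}^{\kappa-1-j}\,\Gamma Z^\circ_{s,j}.$$
Thus $\|\Delta_\tau G_\tau^{1/2}\|^2\le\|\Delta_\tau\|^2+\sum_{s<\tau}|\Delta_\tau z_s|^2\le CL^{\kappa+1}$. ∎

*Proof of Lemma 3.* Put $f(w)=f_0+\nu_x^\top w$ and $a=|\nu_x|$. The claim is immediate if $a=0$, or if $|f|\ge D+1$ throughout $\mathcal B$. Otherwise $|f|\le C$ on $\mathcal B$. Normalize $Q$ so that $\sup_{\mathcal B}|Q|=1$, and define
$$\Psi=|Q|^2f^2-D^2(\nu_u^\top Q)^2=|Q|^2\prod_\pm\Big(f\pm D\frac{\nu_u^\top Q}{|Q|}\Big).$$
This is a polynomial of degree at most $2d+2$. Both factors in the product are bounded by $C$ on $\mathcal B$. Each is therefore at least $c|\Psi|$ in absolute value, outside the null set where $Q=0$.

Translate $\mathcal B$ a distance $C/a$ along $\nu_x$ to obtain a ball $\mathcal B'$ on which $f\ge2D$. There $\Psi\ge3D^2|Q|^2$.

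The coefficients of a polynomial of degree $j$, expanded about the center of either ball, are bounded by a constant times its supremum on that ball. Its suprema on the two balls thus differ by a factor of at most $Ca^{-j}$. Applying this to $\Psi$ and to $|Q|^2$ gives
$$\sup_{\mathcal B}|\Psi|\ge ca^{2d+2}\sup_{\mathcal B'}|\Psi|\ge ca^{2d+2}\sup_{\mathcal B'}|Q|^2\ge ca^{4d+2}.$$

By the polynomial sublevel-set inequality [17], the set $\{w\in\mathcal B:|\Psi(w)|\le s\sup_{\mathcal B}|\Psi|\}$ has measure at most $Cs^{1/(2d+2)}$, where $C$ depends only on $\mathcal B$ and $d$. Choose $s$ to make this at most $\epsilon$. ∎
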